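# Attaining the Sample Threshold of Fixed-Column-Weight Projections in Noiseless Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact recovery of a real $k$-sparse signal of length $n$ from noiseless samples, when the projection matrix has a fixed number $K$ of non-zeros per column. We construct random projections with at most $(1+\varepsilon)k/c^*$ rows, where $c^*$ is the orientability threshold of random $K$-uniform hypergraphs. For fixed $K$ and $\varepsilon$ and large $k$, our solver recovers each fixed signal with probability $1-O(1/k)$, using $O(k\log n)$ exact arithmetic operations and comparisons. Thus $0.56k$ complex samples suffice for $K=2$, and $0.51k$ complex samples or $1.09k$ real samples suffice for $K=3$. When $n/k$ is large, the constant $1/c^*$ cannot be improved by any projection of the same column weight, even if the solver is told the support. The matrix entries have a very large dynamic range, and no robustness to noise is claimed.**

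***Index Terms*—Compressed Sensing, Sparse Projections, Spatial Coupling**

## I. Introduction

In noiseless Compressed Sensing (CS), a signal $x\in\mathbb R^n$ with at most $k$ non-zero coefficients is to be recovered from $m$ samples $y=Px$. Three costs matter: the number of samples, the running time of the solver, and the number $K$ of non-zeros in a column of $P$. The last of these determines the cost of sensing and of updating the samples.

The CRISP framework of Abdolhosseini Moghadam and Radha [1] uses a complex matrix of constant column weight. Its solver finds a sample that contains a single non-zero coefficient, reads the location from the phase, and subtracts the coefficient. The main result of [1] is an average-case estimate of $k<m\le 2k$ complex samples and $O(k\log k\log(n/k))$ operations. SHO-FA [2] gives a high-probability guarantee with $O(k)$ samples and $O(k)$ operations, and Li et al. [3] reduce the samples to $2(1+\varepsilon)k$. These solvers use up at least one complex sample, or two real numbers, for each coefficient.

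Other solvers process all $n$ coordinates. Verification decoding needs about $3k$ real samples with regular graphs [4], and it benefits from spatial coupling [5]. Message passing with unbounded lists reaches the erasure threshold of fixed-degree codes over large alphabets [6]. This is close in spirit to our result, but our row weight is of order $n/k$ and may be unbounded. For random signals with $k$ proportional to $n$, coupled matrices of growing column weight achieve $k+o(n)$ real samples [7].

The natural benchmark for fixed $K$ comes from hashing. Let $\ell=2$ for complex samples and $\ell=1$ for real samples. Even if the support is known, recovery requires that the non-zeros can be assigned to samples containing them, with at most $\ell$ per sample. For uniformly random columns this is possible up to the density

$$c^*=\inf_{\lambda>0}\frac{\ell\,Q_{\ell+1}(\lambda)}{Q_\ell(\lambda)^K},\qquad Q_j(\lambda)=\Pr(\mathrm{Poisson}(\lambda)\ge j),\tag{1}$$

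of non-zeros per sample [8]. Walzer [9] showed that spatial coupling lets a greedy procedure find such an assignment up to $c^*$. He also conjectured that no distribution of columns has a higher threshold. Xu et al. [10] proved this conjecture and applied it to sketches of sets, where only locations are unknown; see also [11] for multisets. These results do not give a CS solver. A sample with $\ell$ unknown real coefficients has no spare equation, and any $\ell$ independent entries of its row explain it equally well.

In this paper we show that the known-support threshold can be approached, in time $O(k\log n)$, without knowing the support. This holds for complex samples with $K\ge2$ and for real samples with $K\ge3$, for each fixed signal with high probability and in exact arithmetic (Theorem 1). At $K=3$ it replaces the $2k$ complex samples of [1] by $0.51k$.

There are two new ingredients. The first is a solver that succeeds whenever the support can be removed through bounded groups of samples with at least one spare real equation each. It finds these groups without scanning the columns. The second is a proof that coupled projections have this property at every density below $c^*$.

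Section II gives the projections, the solver and the analysis. It also proves the matching lower bound, which is the CS form of the result of [10] and is not claimed as new. Section III evaluates the threshold, and Section IV concludes.

## II. Coupled Sparse Projection Matrices

Fix $\ell\in\{1,2\}$, an integer $K$ with $K+\ell\ge4$, and $\varepsilon>0$. Implied constants may depend on these parameters. We assume that $k$ is sufficiently large and that $n\ge k$. The ratio in (1) is positive and continuous, stays away from zero as $\lambda\to0$, and tends to $\ell$ as $\lambda\to\infty$. Hence $c^*>0$.

Arithmetic operations and comparisons on real numbers have unit cost. As in [1], the solver has random access to a sorted description of $P$, prepared before sensing. It outputs the list of non-zero coefficients.

### A. The Projection Matrices

We first choose the positions of the non-zeros, using a block version of the coupled hypergraphs in [9]. Choose constants $c,c'$ and then integers $w,L$ such that

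$$\frac{c^*}{1+\varepsilon}<c<c'<c^*,\qquad c'\Big(1+\frac Kw\Big)<c^*,\qquad \frac{L+w-1}{cL}<\frac{1+\varepsilon}{c^*}.\tag{2}$$

Put $b=\lceil k/(cL)\rceil$ and $m=(L+w-1)b$. Then $m\le(1+\varepsilon)k/c^*$ for large $k$.

```
Input: n, K, w, L, b
Output: the column supports E_1, ..., E_n
Split [m] into blocks 1, ..., L+w-1 of b samples each
for i = 1 to n, independently, do
    Choose p uniformly from [L]
    Let E_i be a uniform K-subset of the union of blocks p, ..., p+w-1
end
```
Algorithm 1: Generating the column supports.

We regard samples as vertices and the sets $E_i$ as edges, counted with multiplicity. A *surplus set* of a collection of edges is a non-empty set $U$ of vertices, each lying in some edge of the collection, such that fewer than $\ell|U|$ of the edges meet $U$. A collection is *$R$-reducible* if every non-empty subcollection has a surplus set with at most $R$ vertices.

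Let $R\ge3$ be the constant of Lemma 4 below, which concerns only Algorithm 1. Set

$$D=\ell K,\qquad r=\ell R,\qquad N=n^{2r+2},\qquad M=N^{2Dr},\qquad \Gamma=16M^3.$$

From now on a *row* is one of the $\ell m$ real coordinates of the samples. Each column occupies $D$ rows.

```
Input: E_1, ..., E_n
Output: the projection matrix P
for i = 1 to n, independently, do
    Choose a label θ_i uniformly from [N]
    Choose, independently, an exponent u_i uniformly from [k^3]
    Let B_i have entries 1, θ_i, ..., θ_i^(D-1) in the D rows of E_i,
        and zero elsewhere
    Let column i of P be Γ^(u_i) B_i
end
Store the labels in a sorted table
```
Algorithm 2: Generating $P$. For $\ell=2$, the two rows of a sample are its real and imaginary parts.

Thus $y=\sum_i\xi_iB_i$, where $\xi_i=\Gamma^{u_i}x_i$. Powers of a label are familiar from Reed–Solomon codes. Widely spread entries, which make one coefficient dominate a sample, were used in CS by Li and Zhang [12]. Breaking ties by random exponents follows the isolation lemma [13].

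For a set $W$ of rows and a set $I$ of indices, let $\mathcal V(W,I)\subseteq\mathbb R^W$ be the span of the restrictions $B_i|_W$, $i\in I$. Index $i$ *meets* $W$ if $B_i|_W\ne0$. A *placement* is an injective map $\sigma$ from a subset of $\{0,\dots,D-1\}$ into $W$. Writing $e_s$ for the coordinate vector of row $s$, put

$$\phi_\sigma(\theta)=\sum_{a\in\operatorname{dom}\sigma}\theta^a e_{\sigma(a)}.$$

Every $B_i|_W$ equals $\phi_\sigma(\theta_i)$ for a placement $\sigma$. Since $\phi_\sigma$ has degree less than $D$, every subspace $\mathcal V$ satisfies the following alternative:

$$\text{either } e_s\in\mathcal V\text{ for all }s\in\operatorname{im}\sigma,\quad\text{or } \phi_\sigma(\theta)\in\mathcal V\text{ for fewer than $D$ values of }\theta.\tag{3}$$

**Lemma 1.** *Fix the column supports and a signal $x$ with at most $k$ non-zeros. With probability $1-O(1/k)$, both of the following hold.*

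*(G) The labels are distinct. Moreover, whenever $|W|\le r$, $|I|\le r$, $i\notin I$ and $\phi_\sigma(\theta_i)\in\mathcal V(W,I)$, we have $e_s\in\mathcal V(W,I)$ for all $s\in\operatorname{im}\sigma$.*

*(S) The magnitudes $|\xi_i|$ of any two distinct indices in the support differ by a factor of at least $\Gamma$.*

*Proof.* Fix $(W,I,\sigma,i)$ and condition on the labels of $I$. By (3), the implication in (G) fails with probability less than $D/N$. There are $O(n^{2r+1})$ such tuples, and some two labels coincide with probability at most $n^2/N$. So (G) fails with probability $O(1/n)$.

For two indices $i,i'$ in the support and a given $u_{i'}$, at most two values of $u_i$ violate (S). So (S) fails with probability at most $\binom k2\cdot 2/k^3\le1/k$. ∎

### B. The Solver

The solver finds the location of a coefficient and its value in separate steps. An index is first *located* and later *solved*, and in between it is *active*. When $i$ is solved, $\xi_iB_i$ is subtracted from $y$. The state is *correct* if all located indices belong to the support and all solved values are right.

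Let $J(W)$ be the set of active indices meeting $W$. Call $W$ *admissible* if $|J(W)|<|W|\le r$. For admissible $W$, choose a basis of $\mathcal V(W,J(W))$ among the vectors $B_i|_W$, $i\in J(W)$, by a fixed rule, and let $X$ be the matrix of this basis. Define

$$\Pi_W=\det(X^TX)\big(\mathrm{Id}-X(X^TX)^{-1}X^T\big),\qquad \rho(W)=\Pi_W\,y|_W,$$

with $\Pi_W=\mathrm{Id}$ if $J(W)$ is empty. The matrix $\Pi_W$ has integer entries and kernel $\mathcal V(W,J(W))$. Hence the *residual* $\rho(W)$ does not depend on the active coefficients.

For $\theta\in[N]$ we have $\|\phi_\sigma(\theta)\|\le N^D$. Hadamard's inequality then gives

$$\|\Pi_W\phi_\sigma(\theta)\|\le N^{2D(r-1)+D}\le M.\tag{4}$$

Write $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2$. The solver applies two tests to admissible sets.

- **Locate$(W)$**, used when $\rho(W)\neq0$. For every placement $\sigma$, compute
$$\Theta_\sigma=\big\{\theta\in[N]:\ 16M^2\,\|\Pi_W\phi_\sigma(\theta)\wedge\rho(W)\|^2\le\|\rho(W)\|^2\big\}.$$
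If $|\Theta_\sigma|<D$, mark as located every unlocated index whose label lies in $\Theta_\sigma$.

- **Solve$(W)$**, used when $\rho(W)=0$. Check that the vectors $B_i|_W$, $i\in J(W)$, are independent and that their span contains no coordinate vector. If so, express $y|_W$ in terms of them and mark these indices as solved, with the resulting values $\xi_i$.

The *leader* of $W$ is the index with the largest $|\xi_i|$ among the unsolved support indices with $\Pi_WB_i|_W\ne0$, if there are any. A leader meets $W$ and is not yet located.

**Proposition 1.** *Assume (G), (S) and a correct state, and let $W$ be admissible.*

1. *$\rho(W)\ne0$ if and only if $W$ has a leader. Two admissible sets with non-zero residuals have the same leader if and only if their residual norms differ by a factor of at most $4M$.*
2. *Locate$(W)$ can mark only the leader $i$. It does mark $i$ if $\mathcal V(W,J(W)\cup\{i\})$ contains no coordinate vector.*
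3. *Every value returned by Solve$(W)$ is right.*
4. *Each test takes $O(\log n)$ operations.*

*Proof.* 1) Without a leader the residual is zero. Suppose $i$ is the leader, and put $v=\Pi_WB_i|_W$. This is a non-zero integer vector, so $1\le\|v\|\le M$. By (S) and (4),

$$\rho':=\rho(W)/\xi_i=v+f,\qquad \|f\|\le M\sum_{t\ge1}\Gamma^{-t}\le\frac1{8M^2}.$$

Hence $1/2\le\|\rho'\|\le2M$. Residual norms with the same leader therefore differ by a factor of at most $4M$. Those with different leaders differ by a factor of at least $\Gamma/(4M)=4M^2$.

2) Let $\theta\in[N]$ and $u=\Pi_W\phi_\sigma(\theta)$. If $u$ is a multiple of $v$, then

$$\|u\wedge\rho'\|\le M\|f\|\le\frac1{8M}\le\frac{\|\rho'\|}{4M}.$$

Otherwise $\|u\wedge v\|^2$ is a positive integer, and

$$\|u\wedge\rho'\|\ge1-\frac1{8M}>\frac12\ge\frac{\|\rho'\|}{4M}.$$

Consequently

$$\Theta_\sigma=\{\theta\in[N]:\phi_\sigma(\theta)\in\mathcal V(W,J(W)\cup\{i\})\}.$$

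If this set contains the label of an index outside $J(W)\cup\{i\}$, then by (G) it is all of $[N]$, and the test discards it. So only $i$ can be marked.

For the true placement of $i$, the set $\Theta_\sigma$ contains $\theta_i$. If the span contains no coordinate vector, then $|\Theta_\sigma|<D$ by (3), and $i$ is marked.

3) Suppose the checks pass and an unsolved support index $i\notin J(W)$ meets $W$. By (G), $B_i|_W\notin\mathcal V(W,J(W))$. Then $W$ has a leader, which contradicts $\rho(W)=0$. Thus $y|_W=\sum_{i\in J(W)}\xi_iB_i|_W$, and this representation is unique.

4) The dimensions and the number of placements are bounded. Each $\Theta_\sigma$ has the form $\{\theta\in[N]:h(\theta)\le0\}$ for a polynomial $h$ of bounded degree. Such a set can be computed, as a union of $O(1)$ intervals, in $O(\log N)$ operations. To see this, use induction on the degree to split $[N]$ into $O(1)$ intervals according to whether $h(\theta+1)-h(\theta)\le0$. On each interval $h$ is monotone, so binary search applies. Finally, each label lookup costs $O(\log n)$. ∎

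It remains to decide which sets to test. Call two rows *adjacent* if some active index occupies both. A *cell* is an admissible set that is connected under this relation. The *class* of a cell with non-zero residual consists of all cells with the same leader.

A single cell may have too few spare equations to locate its leader. By Proposition 1, however, the other cells of its class can be recognized from their residual norms, and their equations can be pooled.

```
Input: y and the stored description of P
Output: the non-zero coefficients of x
Store every single row as a cell, and put it in a queue
Keep the cells with non-zero residual in a balanced search tree,
    ordered by squared residual norm
while the queue is not empty do
    Take the next cell W from the queue
    if ρ(W) = 0 then
        Run Solve(W)
    else
        Find the class of W in the tree
        Run Locate on each admissible union of cells of the class
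            that has non-zero residual, stopping at the first success
    end
    for each index i that has just been located or solved do
        Delete the cells that i meets from the store, tree and queue
        Compute all current cells that i meets; store and enqueue them
    end
end
Return x_i = ξ_i / Γ^(u_i) for each solved index i
```
Algorithm 3: The solver.

**Proposition 2.** *Suppose that (G) and (S) hold and that the edges $E_i$ with $x_i\ne0$ form an $R$-reducible collection. Then Algorithm 3 returns $x$ after $O(k\log n)$ operations.*

*Proof.* By Proposition 1 the state is always correct, so there are at most $2k$ changes of status. A change at $i$ affects $J(W)$, $y|_W$ and adjacency within $W$ only if $i$ meets $W$. Hence the stored cells are exactly the current cells at the start of every iteration.

*Running time.* For each row, keep a list and a count of its active indices. A row in a cell has fewer than $r$ active indices, and so fewer than $rD$ adjacent rows. Each row therefore lies in $O(1)$ cells. These can be listed in $O(1)$ steps by a search that skips rows with $r$ or more active indices.

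It follows that $O(k)$ cells are created in total. Each class has $O(1)$ members, since every member contains one of the $D$ rows of the leader. Each cell thus accounts for $O(1)$ tests and tree operations, and the total cost is $O(k\log n)$.

*The final state.* At termination, Solve cannot solve an index on any cell. Indeed, that cell was processed after its last insertion, with the same data.

Likewise, Locate cannot succeed on an admissible union of cells of one class. Consider the member of the union that was inserted last. When it was processed, all the other members were present with their final data. A success would then have located the leader and deleted these cells.

*Completeness.* Suppose that the set $S'$ of unsolved support indices is non-empty at termination. Its edges have a surplus set $U$ with $|U|\le R$. In the matrix with columns $B_i$, $i\in S'$, the $\ell|U|\le r$ rows of $U$ are non-zero and linearly dependent.

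Take a minimal dependent subset $W$ of these rows. Then $|W|\ge2$, and $\mathcal V(W,S')=z^\perp$ for a vector $z\in\mathbb R^W$ with no zero coordinate. In particular, this span contains no coordinate vector. Choose $I\subseteq S'$ indexing a basis of it. By (G), no index of $S'\setminus I$ meets $W$. Hence $J(W)\subseteq I$.

Let $W_1,\dots,W_s$ be the connected components of $W$. All rows that an active index occupies in $W$ lie in one component. So the vectors $B_i|_{W_t}$, $i\in J(W_t)$, are independent and orthogonal to $z|_{W_t}$. Consequently each $W_t$ is a cell, and $\mathcal V(W_t,J(W_t))$ contains no coordinate vector.

If $J(W)=I$, every component has zero residual. Since $I\neq\emptyset$, Solve solves an index on some component, a contradiction.

Otherwise, let $i\in I\setminus J(W)$ have the largest $|\xi_i|$. By (G), $i$ is the leader of every component that it meets. Let $W^*$ be the union of those components. It is admissible and has leader $i$. The vector $z|_{W^*}$ is orthogonal to $B_i|_{W^*}$ and to the restrictions of all columns in $J(W^*)$. So $\mathcal V(W^*,J(W^*)\cup\{i\})$ contains no coordinate vector. By Proposition 1, Locate$(W^*)$ succeeds, again a contradiction. ∎

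### C. The High-Probability Analysis

**Theorem 1.** *Fix $\varepsilon>0$, and either complex samples with $K\ge2$ or real samples with $K\ge3$. For all sufficiently large $k$ and all $n\ge k$, Algorithms 1 and 2 produce a matrix with exactly $K$ non-zeros per column and*

$$m\le(1+\varepsilon)\,k/c^*$$

*samples. For each fixed $x\in\mathbb R^n$ with at most $k$ non-zeros, with probability $1-O(1/k)$, Algorithm 3 recovers $x$ exactly from $Px$ in $O(k\log n)$ arithmetic operations and comparisons.*

In view of Proposition 2, the remaining task is to prove reducibility. We use a peeling process as a tool of the analysis. In each round, all vertices of current degree at most $\ell$ are deleted, together with their edges. A deleted vertex *owns* the edges that contained it at the start of its round. A vertex owns at most $\ell$ edges, and an edge may have several owners.

Given integers $T,d\ge1$, call a vertex *good* if it is deleted within $T$ rounds and every vertex within distance $T$ of it has degree at most $d$. Removing edges from the hypergraph preserves goodness. An edge is *good* if all its vertices are good, and *bad* otherwise.

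The next lemma is a bounded-round form of threshold saturation [9], [14]. Its proof adapts the potential arguments of [14], [15].

**Lemma 2.** *Let $H^+$ consist of $\lfloor c'Lb\rfloor$ independent edges drawn as in Algorithm 1. For every $\delta>0$ there are constants $T,d$ such that $H^+$ has at most $\delta k$ bad edges with probability $1-e^{-\Omega(k)}$.*

*Proof.* Explore the neighborhood of a given edge to a fixed depth. The numbers of newly exposed edges are binomial with bounded means, and the exploration closes a cycle with probability $o(1)$. The neighborhood therefore converges in distribution to the following Poisson hypertree.

A vertex of block $j$ has, for each $p\in[j-w+1,j]\cap[L]$, an independent Poisson number of child edges with mean $c'K/w$. Each such edge has $K-1$ children, whose blocks are independent and uniform in $[p,p+w-1]$.

Let $q_j^{(t)}$ be the probability that a vertex of block $j$ survives $t$ rounds when its parent edge is kept in place. It survives $t+1$ rounds exactly when at least $\ell$ of its child edges have all their children surviving $t$ rounds in this sense.

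Put $g(z)=c'Kz^{K-1}$. Dropping the restriction $p\in[L]$ can only increase these probabilities. They are therefore bounded by the iterates of

$$z_p=\frac1w\sum_{j=p}^{p+w-1}q_j\ \ (p\in\mathbb Z),\qquad \lambda_j=\frac1w\sum_{p=j-w+1}^{j}g(z_p),\qquad q_j\leftarrow Q_\ell(\lambda_j)\ \ (j\ge1),$$

where $q_j=0$ for $j\le0$, and initially $q_j=1$ for all $j\ge1$.

The iterates are non-increasing in time and non-decreasing in $j$. They converge to a fixed point, in which $\lambda_j\uparrow\lambda_\infty\le c'K$ and $q_j\uparrow q_\infty=Q_\ell(\lambda_\infty)$.

Write $\Psi=\ell Q_{\ell+1}$, so that $\Psi'(\lambda)=\lambda Q_\ell'(\lambda)$. With $\lambda_0=0$, this gives $\Psi(\lambda_j)-\Psi(\lambda_{j-1})\le\lambda_j(q_j-q_{j-1})$ for $j\ge1$. Summing and using (1),

$$c^*q_\infty^K\le\Psi(\lambda_\infty)\le\sum_{j\ge1}\lambda_j(q_j-q_{j-1})=\sum_pg(z_p)(z_p-z_{p-1}).$$

The last expression is an upper Riemann sum for the increasing function $g$ on $[0,q_\infty]$, with steps at most $q_\infty/w$. It is thus at most

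$$\int_0^{q_\infty}g(z)\,dz+\frac{q_\infty}{w}\,g(q_\infty)=c'\Big(1+\frac Kw\Big)q_\infty^K.$$

By (2), $q_\infty=0$. There are finitely many blocks, so $\max_jq_j^{(T)}\to0$ as $T\to\infty$. Choosing $T$ and then $d$ large makes the expected number of bad edges at most $\delta k/2$ for large $k$.

Finally, suppose that adding one edge destroys the goodness of a vertex. Before the addition, that vertex was joined to a vertex of the new edge by a path of length at most $T$, all of whose vertices had degree at most $d$. There are $O(1)$ such vertices, each lying in at most $d$ edges. So replacing one edge changes the number of bad edges by $O(1)$, and the bounded differences inequality completes the proof. ∎

We next treat small subcollections. Put $\beta=K-7/6$.

**Lemma 3.** *Let $H$ consist of $k$ independent edges drawn as in Algorithm 1. There is a constant $\eta>0$ such that, with probability $1-O(1/k)$, every subcollection of $s$ edges with $1\le s\le\eta k$ covers more than $\beta s$ vertices and has a surplus set of size at most 3.*

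*Proof.* Put $v=\lfloor\beta s\rfloor$, and take $\eta$ small enough that $\beta s\le m$. The probability that some $s$ edges cover at most $v$ vertices is at most

$$\binom ks\binom mv\Big(\frac vb\Big)^{Ks}\le\big(C_0(s/k)^{1/6}\big)^s$$

for a constant $C_0$. For $s\le5$ the left side is $O(k^{s+v-Ks})=O(1/k)$, because the exponent is a negative integer. Require also $C_0\eta^{1/6}\le1/2$. The terms with $s\ge6$ then sum to at most $\sum_{s\ge6}C_0^6(s/k)2^{6-s}=O(1/k)$.

It remains to show that $s$ edges with no surplus set of size at most 3 cover at most $\beta s$ vertices. In such a collection every covered vertex has degree at least $\ell$. No edge contains two vertices of degree $\ell$, since they would meet at most $2\ell-1$ edges. The number $\nu$ of covered vertices therefore satisfies

$$\nu=\sum_{E}\sum_{u\in E}\frac1{\deg u}\le s\Big(\frac1\ell+\frac{K-1}{\ell+1}\Big).$$

This is at most $\beta s$ except when $(K,\ell)=(3,1)$.

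In that case, let $\nu_1$ and $\nu_2$ count the vertices of degree one and two. The vertices of degree one lie in $\nu_1$ distinct edges. A vertex of degree two cannot lie in two of these edges, for otherwise three vertices would meet only two edges. Hence $\nu_2\le3(s-\nu_1)$. Counting incidences gives

$$\nu\le\frac{3s+\nu_1}2,\qquad \nu\le\frac{3s+2\nu_1+\nu_2}{3}\le2s-\frac{\nu_1}3.$$

The smaller of the two bounds is at most $9s/5<\beta s$. ∎

Peeling alone does not supply spare equations. The next proof shows that a subcollection without small surplus sets would fill its samples almost to capacity. This is impossible, because there is still room for additional random edges.

**Lemma 4.** *There is a constant $R\ge3$ such that $H$ is $R$-reducible with probability $1-O(1/k)$.*

*Proof.* Obtain $H^+$ from $H$ by adding independent edges. Since $c'>c$, their number is $\Omega(k)$.

Let $V'$ be any fixed set of at least $\eta k/2$ vertices. It contains a constant fraction of some block, so a new edge lies inside $V'$ with probability bounded below by a positive constant. By the Chernoff bound there is a constant $\gamma>0$, independent of $V'$, such that at least $\gamma k$ new edges lie inside $V'$ with probability $1-e^{-\Omega(k)}$.

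Choose $\delta$ with $(1+\ell K)\delta<\gamma$. Take $T,d$ from Lemma 2, and set $R=(Kd)^{T+1}$.

Suppose that $H$ satisfies the conclusion of Lemma 3 but is not $R$-reducible. Select, as a function of $H$ alone, a non-empty subcollection $H'$ with no surplus set of size at most $R$. Let $V'$ be the set of vertices it covers. By Lemma 3, $|H'|>\eta k$, and so $|V'|>\beta\lfloor\eta k\rfloor\ge\eta k/2$.

The new edges are independent of $V'$. Outside an event of probability $e^{-\Omega(k)}$, at least $\gamma k$ of them lie inside $V'$, and $H^+$ has at most $\delta k$ bad edges. We derive a contradiction from these two facts.

Peel $H'$, and let $v\in V'$ be good in $H^+$, hence also in $H'$. We claim that $v$ owns exactly $\ell$ edges and is their only owner.

Suppose not. If $v$ owns fewer than $\ell$ edges, start with $U=\{v\}$. Otherwise start with $U=\{v,v'\}$, where $v'$ is a second owner of one of these edges; $v'$ is deleted in the same round as $v$. Whenever $u\in U$ lies in an edge of $H'$ that it does not own, add one owner of that edge to $U$.

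Each added owner was deleted in a strictly earlier round than $u$. So $U$ stays within distance $T$ of $v$, and $|U|\le R$. Every edge of $H'$ that meets $U$ has an owner in $U$. By the choice of the starting set, there are fewer than $\ell|U|$ such edges. Thus $U$ is a surplus set, which is excluded. This proves the claim.

Every vertex of $V'$ that is not good in $H^+$ lies in a bad edge of $H^+$, so there are at most $K\delta k$ of them. The claim gives

$$|H'|\ge\ell\,(|V'|-K\delta k).\tag{5}$$

Now peel $H^+$. Every good edge inside $V'$ has an owner in $V'$, so at most $\ell|V'|+\delta k$ edges of $H^+$ lie inside $V'$. Hence

$$|H'|+\gamma k\le\ell|V'|+\delta k.\tag{6}$$

Inequalities (5) and (6) contradict the choice of $\delta$. ∎

*Proof of Theorem 1.* The sample bound follows from (2). Enlarge the support of $x$ to a fixed set of $k$ indices. By Lemma 4 their edges are $R$-reducible with probability $1-O(1/k)$, and reducibility passes to subcollections. By Lemma 1, (G) and (S) hold with probability $1-O(1/k)$. Proposition 2 now applies. ∎

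The factor $\log n$ comes only from three searches: for $\Theta_\sigma$, for a label, and for a class. The $O(k)$ bounds of [2], [3] count the conversion of a phase to an index as a single step. Suppose, more generously, that rounding, logarithms and real roots of bounded-degree polynomials have unit cost, and that dictionary operations take constant expected time. Then $\Theta_\sigma$ is obtained from the roots, labels are kept in a dictionary, and cells are stored under the key $\lfloor\log_{4M}\|\rho(W)\|\rfloor$. By Proposition 1, each key holds cells of one class, and each class occupies at most two consecutive keys. In that stronger model, a successful run takes $O(k)$ expected time.

### D. The Matching Lower Bound

The optimality of $c^*$ for orientability is due to Xu et al. [10]. For completeness we prove the form needed here. The argument uses a comparison principle in the style of the Hamilton–Jacobi method [16].

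**Theorem 2.** *Fix $K,\ell$ as above and $0<\varepsilon<1$. Let $k$ and $n/k$ be sufficiently large, and let $m\le(1-\varepsilon)k/c^*$. For every distribution on $m\times n$ projections with at most $Kn$ non-zero entries, and every solver, some real signal with at most $k$ non-zeros is recovered with probability at most $e^{-\Omega(k)}$. This holds even if the solver is told the support.*

*Proof.* By (1), there are constants $\lambda,\gamma>0$ such that $q=Q_\ell(\lambda)$ satisfies $kq^K-m\Psi(\lambda)\ge4\gamma k$.

Fix a matrix, with column supports $E_1,\dots,E_n$. For a collection of edges, let $e(U)$ count those contained in $U$, and put

$$\Delta=\max_{U\subseteq[m]}\big(e(U)-\ell|U|\big)\ge0.$$

The function being maximized is supermodular, so it has a largest maximizer $U^*$. Adding an edge $E$ increases $\Delta$ by one if $E\subseteq U^*$, and otherwise leaves it unchanged. In both cases $U^*$ remains a maximizer. So $U^*$ can only grow when edges are added.

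Take independent Poisson numbers of copies of each $E_i$, with mean $tk/n$, and of each singleton $\{v\}$, with mean $h_v$. Let $F(t,h)=\mathbb E\Delta$. Then

$$\partial_{h_v}F=\Pr(v\in U^*),\qquad \partial_tF=\frac kn\sum_i\Pr(E_i\subseteq U^*)\ge\frac kn\sum_i\prod_{v\in E_i}\partial_{h_v}F.\tag{7}$$

The last step is Harris's inequality: increasing events of independent variables are positively correlated.

Fix $a<kq^K$, and minimize $F(t,h)-q\sum_vh_v-at$ over $t\in[0,1]$ and $h\ge0$. The minimum is attained, since $F\ge\sum_vh_v-\ell m$ and $q<1$. At a minimizer, $\partial_{h_v}F\ge q$ for every $v$. By (7) and Jensen's inequality, $\partial_tF\ge kq^K>a$ there. Hence the minimizer has $t=0$.

At $t=0$ we have $F=\sum_v\psi(h_v)$, where $\psi(h)=\mathbb E(\mathrm{Poisson}(h)-\ell)_+$. Since $\psi'=Q_\ell$, the minimum of $\psi(h)-qh$ is $\psi(\lambda)-\lambda Q_\ell(\lambda)=-\Psi(\lambda)$. Comparing with the point $(t,h)=(1,0)$ and letting $a\uparrow kq^K$ gives

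$$F(1,0)\ge kq^K-m\Psi(\lambda)\ge4\gamma k.$$

Now draw exactly $k$ independent uniform indices, and let $S$ be the set of distinct ones. Replacing the Poisson total by $k$ changes $\mathbb E\Delta$ by at most $\sqrt k$. Removing repeated indices changes it by at most $k^2/(2n)$. Thus $\mathbb E\Delta(S)\ge2\gamma k$ when $k$ and $n/k$ are large. One draw changes $\Delta(S)$ by at most one, so $\Pr(\Delta(S)=0)\le e^{-8\gamma^2k}$.

If $\Delta(S)>0$, more than $\ell|U|$ columns of $S$ are supported on some set $U$ of samples, so the columns of $S$ are dependent over $\mathbb R$. Give $x$ independent Gaussian values on $S$. Conditionally on $S$ and $y$, its distribution then has no atoms, and exact recovery has probability zero. Averaging over the matrix, and then fixing a suitable $x$, proves the theorem. ∎

## III. Numerical Values of the Threshold

We report no simulations. The table lists $1/c^*$, rounded from the known orientability thresholds [8], [9]. By Theorems 1 and 2, this is the optimal number of samples per non-zero coefficient as $k$ and $n/k$ tend to infinity.

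| Column weight $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Complex samples | 0.5574 | 0.5060 | 0.5009 | 0.5001 |
| Real samples | not covered | 1.0894 | 1.0238 | 1.0076 |

Even a dense projection needs $k/2$ complex samples, so three non-zeros per column come within $1.2\%$ of that limit. By contrast, a solver that only removes isolated coefficients needs at least $k$ complex samples.

For $n\ge2k$, our running time is never of larger order than the $k\log k\log(n/k)$ of [1]. It is smaller by a factor of order $\log k$ when $k\le n^{1-a}$ for a fixed $a>0$.

These gains have a cost. The non-zero entries in [1] have modulus one, whereas ours have integer real and imaginary parts of up to $O(k^3\log n)$ bits. Our time bound counts exact operations, not bit operations. The constants that depend on $\varepsilon$ have not been optimized and may be very large.

## IV. Conclusion

For each fixed column weight, with $K\ge2$ for complex samples and $K\ge3$ for real samples, a fixed real sparse signal can be recovered with high probability from $(1+\varepsilon)k/c^*$ noiseless samples in $O(k\log n)$ exact operations. For large $n/k$, this matches the number of samples needed when the support is known. We leave open whether the same threshold can be reached at this speed with entries of modulus one.
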